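# Rate-Optimal Wavelet Feature Screening for Sparse Expansions and Unknown Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wavelet feature screening selects covariates through the wavelet coefficients of their marginal regression functions. Its existing guarantee needs known and regular design distributions, gains nothing from sparsity, and requires a signal norm of order at least $(\log n/n)^{1/4}$. We determine, up to constants, how much energy the $k$ largest coefficients up to a given resolution must carry for sure screening to be possible. We assume independent observations, bounded marginal regression functions and conditionally sub-Gaussian errors, with a known bound on their scale. The distribution of the covariates is arbitrary and unknown. For an error probability $e^{-L}$ per feature, with $\log\log n\le L\le n$, one rank-based algorithm attains this level for all sparsities and resolutions. A matching minimax lower bound holds for the Haar basis and for compactly supported wavelets with a square-integrable derivative. For the latter bases we also obtain the optimal screening rates over bounded Besov classes with integrability index at most two, except on one critical line.

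## 1. Introduction

When covariates far outnumber observations, a regression analysis often starts by discarding those that show no marginal association with the response. Such a step should keep every relevant covariate with high probability while returning a short list. Fan and Lv (2008) established this sure screening property for correlation ranking. Hall and Miller (2009) and Fan, Feng, and Song (2011) treated nonlinear links with splines.

Fonseca, Morettin, and Pinheiro (2024), hereafter FMP, replaced splines by the warped wavelets of Kerkyacharian and Picard (2004). Their method sorts the responses by each covariate, applies a wavelet transform, and measures the size of the thresholded coefficients. Wavelets are attractive here because a link with jumps or peaks concentrates its energy in few coefficients. This article determines how much that concentration is worth for screening.

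### 1.1. Signal Conditions for Sure Screening

Let $\boldsymbol\beta_j^J$ contain the warped wavelet coefficients of the $j$th link at levels $0,\dots,J$, and let $\mathcal M_*$ be the set of the $s$ relevant features. The main result of FMP, their Proposition 2, assumes bounded periodic links, Gaussian errors, and $2^J\lesssim(n/\log n)^{1/2}$. It also takes the design distributions as known, with densities bounded away from zero and infinity. If

$$\min_{j\in\mathcal M_*}\|\boldsymbol\beta_j^J\|^2>4\kappa\,2^{J+1}\sqrt{\frac{\log n}{n}},\tag{1}$$

then all relevant features are kept with probability at least $1-s2^{J+1}C'n^{-2\gamma}$, where $\kappa$ depends on $\gamma>1/4$. For splines of dimension $D$, Theorem 1 of Fan, Feng, and Song (2011) needs $D=o(n^{1/3})$ and a squared signal of order at least $D^{5/2}(L/n)^{1/2}$ to reach an error probability $e^{-L}$.

Sharper rates are known in related problems. For Sobolev components of smoothness $\alpha$ in Gaussian white noise, selection and sparse detection involve the rate $L/n+(\sqrt L/n)^{4\alpha/(4\alpha+1)}$ with $L\asymp\log p$ (Comminges and Dalalyan 2012; Butucea and Stepanova 2017; Kotekal and Gao 2023). For a single Gaussian test at a fixed level, Baraud (2002) and Collier, Comminges, and Tsybakov (2017) treat sparse vectors, and Lepski and Spokoiny (1999) treat spatially inhomogeneous functions. Ingster and Sapatinas (2009) and Brutti (2015) study tests under a random design with known distribution, the latter with warped wavelets.

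### 1.2. Proposed Method

For $L\ge1$, a sparsity $k\ge1$ and a resolution $1\le D\le\infty$, define

$$\eta=\frac{\sqrt L}{n^{5/2}},\qquad \delta_k=\min\Big\{\frac1n,\Big(\frac\eta k\Big)^{1/3}\Big\},$$

$$r(k,D)=\frac kn\log\Big(1+\frac{\sqrt{L\min(D,n)}}{k}\Big),\qquad w(k,D)=k\delta_k\min(1,D\delta_k)^\theta,$$

$$\nu^2(k,D)=\frac Ln+r(k,D)+w(k,D).\tag{2}$$

Here $\theta=2$ for wavelets with a square-integrable derivative, and $\theta=1$ for other wavelets of bounded variation.

Under the conditions of Section 2 and for $\log\log n\le L\le n$, Algorithm 1 keeps feature $j$ with probability at least $1-e^{-L}$ once the $k$ largest entries of $\boldsymbol\beta_j^J$ have energy $C\nu^2(k,2^J)$ for some $k$ and $J$. It keeps an irrelevant feature with probability at most $e^{-L}$. When $\theta=2$ or the basis is Haar, no method can improve the order of (2). To our knowledge, this joint dependence on dimension, sparsity and resolution has not been obtained before.

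---

**Algorithm 1** Sparse warped wavelet screening

**Input:** response $\mathbf Y\in\mathbb R^n$, features $\mathbf X_1,\dots,\mathbf X_p\in\mathbb R^n$, level $L$.
**Output:** screened set $\hat{\mathcal M}\subset\{1,\dots,p\}$.

Let $m=2^M$ be the largest power of two with $2m\le n$, and set $W_i=(Y_i-Y_{m+i})/2$ for $i\le m$. For each $j$:

1. Sort $W_1,\dots,W_m$ by $X_{1j},\dots,X_{mj}$, breaking ties at random. Apply a uniformly random cyclic shift, and index the result by the integers modulo $m$.
2. Compute its orthonormal Haar coefficients $\hat W_{la}$, $0\le l<M$, counting the scaling coefficient in level $0$. Set
$$T_0=\Big\{\sum_{l,a}(|\hat W_{la}|-t_l)_+^2\Big\}^{1/2},\qquad t_l^2=8\log(1+2^l/L).$$
3. Give each index one of three colors, independently and uniformly.
4. For $b=1,2,4,\dots,m/4$, a *$b$-window* is a pair $(i,y)$ with $y$ a multiple of $b$ and cyclic lag $b\le y-i<3b$. Among the indices strictly between $i$ and $y$, let $N$ be the smallest color count. Let $Z,Z',Z''$ be $\sqrt N$ times the three color averages of $W$, or zero if $N=0$.
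5. For each $b$ and $u=0,\dots,M$, set
$$T_{b,u}=\frac1{8b}\sum_{b\text{-windows}}ZZ'\,I\{Z''^2\ge8u\},\qquad \tau_{b,u}=80L+7e^{-u}\sqrt{Lm/b}.$$
6. Put $j$ in $\hat{\mathcal M}$ if $T_0>5\sqrt L$ or $T_{b,u}>\tau_{b,u}$ for some $(b,u)$.

---

With cumulative sums, the algorithm takes $O(n\log^2n)$ operations per feature. It does not use $k$, $J$, or the basis in which the signal is measured.

The score $T_0$ is that of FMP with level-dependent soft thresholds. Thresholded wavelet tests appear in Fan (1996), and we control $T_0$ by the weighted union bound of model selection (Birgé and Massart 2001). The scores $T_{b,u}$ average over shifts as in Coifman and Donoho (1995), and their analysis uses a convexity argument of Hoeffding (1963). At fine scales they compare neighbors in rank, like the statistics of Chatterjee (2021) and Bickel (2022). The lower bound uses the second moment method (Ingster and Suslina 2003) and a Ramsey reduction to order information, an idea from the theory of decision trees (Moran, Snir, and Manber 1985).

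Section 2 gives the model, Section 3 the main results, and Section 4 their application to Besov classes. Section 5 concludes, and the appendices contain the proofs.

*Notation:* $\|\mathbf x\|_{(k)}$ is the Euclidean norm of the $k$ entries of $\mathbf x$ that are largest in absolute value, or of all entries if there are fewer. For functions, $\|\cdot\|$ is the $L^2([0,1])$ norm. Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on the wavelet unless stated otherwise. A variable $Z$ is *1-sub-Gaussian* if $Ee^{t(Z-EZ)}\le e^{t^2/2}$ for all $t$.

## 2. Warped Wavelets

We observe $n\ge16$ independent copies of $(X_1,\dots,X_p,Y)$. Write $f_j(X_j)=E(Y\mid X_j)$ and $\epsilon_j=Y-f_j(X_j)$. Let $G_j$ be the distribution function of $X_j$, and let $U_j$ be $G_j(X_j)$, randomized uniformly across the jumps of $G_j$. Then $U_j$ is uniform, $X_j=G_j^{-1}(U_j)$, and Step 1 amounts to sorting by $U_j$. Define

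$$h_j=f_j\circ G_j^{-1}-EY,\qquad \mathcal M_*=\{j:\|h_j\|>0\},\qquad s=|\mathcal M_*|.$$

We use two conditions.

**A1** For every $j$, $|h_j|\le1$ and $E(e^{t\epsilon_j}\mid X_j)\le e^{t^2/2}$ for all $t$.

**A2** The wavelet $\psi$ comes from a compactly supported orthonormal multiresolution analysis. It has bounded variation and support in $[0,R]$ for an integer $R$.

After $Y$ is divided by a known bound on the scale, A1 covers the model of FMP, every bounded response, and every bounded function of the covariates plus independent Gaussian noise. Condition A2 covers the Haar wavelet ($\theta=1$) and the Daubechies wavelets with at least three vanishing moments ($\theta=2$). Nothing is assumed about the joint law of the covariates.

Let $\psi_{la}$, $l\ge0$, $0\le a<2^l$, be the periodization of $2^{l/2}\psi(2^lx-a)$. Together with the constant function, these form an orthonormal basis of $L^2([0,1])$. Put $\beta_{jla}=\int_0^1h_j\psi_{la}$ and $\boldsymbol\beta_j^J=(\beta_{jla})_{l\le J}$ for $0\le J\le\infty$. Condition A1 gives

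$$\beta_{jla}^2\lesssim2^{-l}.\tag{3}$$

FMP describe irrelevant features as having a null link, and encode this by $\boldsymbol\beta_j^J=\mathbf 0$. Their $\mathcal M_*$ equals ours unless some nonconstant link has all its energy above level $J$.

## 3. Feature Screening via Sparse Warped Wavelet Expansions

The first result is the sure screening property. We set $r(0,D)=w(0,D)=0$.

**Proposition 1.** Assume A1, A2 and $\log\log n\le L\le n$. There is a constant $C$, depending only on $\psi$, with the following property. Suppose that each $j\in\mathcal M_*$ satisfies at least one of these conditions:

(a) $\|\boldsymbol\beta_j^J\|_{(k)}^2\ge C\nu^2(k,2^J)$ for some $k\ge1$ and $0\le J\le\infty$;

(b) for some finite index set $S$, having $k_l$ elements at level $l$,
$$\sum_{(l,a)\in S}\beta_{jla}^2\ge C\Big[\frac Ln+\sum_l\{r(k_l,2^l)+w(k_l,2^l)\}\Big].$$

Then $P(\hat{\mathcal M}\supset\mathcal M_*)\ge1-se^{-L}$.

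*Proof.* See Appendix B. □

The next result controls the length of the list.

**Proposition 2.** Assume A1 and $\log\log n\le L\le n$. Then $P(j\in\hat{\mathcal M})\le e^{-L}$ for $j\notin\mathcal M_*$, and so
$$E|\hat{\mathcal M}|\le s+(p-s)e^{-L}.$$

*Proof.* See Appendix C. □

Under the conditions of Proposition 1 we therefore have $P(\hat{\mathcal M}=\mathcal M_*)\ge1-pe^{-L}$.

To compare with FMP, take $L=2\gamma\log n$, $k=2^{J+1}$ and $2^J\lesssim(n/\log n)^{1/2}$. We recover the conclusions of their Propositions 2 and 3 without the factor $2^{J+1}C'$ and without design assumptions. Condition (1) is replaced by

$$\min_{j\in\mathcal M_*}\|\boldsymbol\beta_j^J\|^2\ge C_\gamma\,\frac{\log n+\sqrt{2^J\log n}}{n}.$$

The right side is smaller than that of (1) by a factor of order at least $(2^Jn/\log n)^{1/2}$. As $J$ grows, it is also of smaller order than $2^J\log n/n$, which is what their coefficientwise union bound gives when it is tightened.

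We now show that (2) cannot be lowered. Let $\mathcal P$ be the class of models with independent features having densities on $[0,1]$, a centered response in $\{-1,1\}$, and exactly one relevant feature. All these models satisfy A1.

**Proposition 3.** Assume A2, with either $\theta=2$ or $\psi$ the Haar wavelet. Let $d\ge1$ and $L=\log(p/d)\in[1,n]$. Let $\tilde{\mathcal M}$ be any rule, possibly randomized, with $E|\tilde{\mathcal M}|\le d$ throughout $\mathcal P$. For every $0\le J\le\infty$ and every integer $1\le k\le2^{J+1}$, there is a model in $\mathcal P$ whose relevant feature $j$ satisfies
$$\|\boldsymbol\beta_j^J\|_{(k)}^2\ge c\min\{1,\nu^2(k,2^J)\}\qquad\text{and}\qquad P(j\in\tilde{\mathcal M})\le C(d/p)^{1/4}.$$

*Proof.* See Appendix D. □

Thus the relevant feature is lost with probability tending to one as $p/d\to\infty$, even if the rule knows $k$ and $J$. For $d\ge2$, Algorithm 1 at level $\log(2p/d)$ meets the same size constraint. The two bounds therefore match when $\log\log n\le\log(p/d)\le n-1$. The truncation at one is unavoidable because $\|h_j\|\le1$.

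The sparsity $k=\sqrt{nL}$ separates two regimes. Below it, $w\lesssim r$ at every resolution, and the regularity of the wavelet plays no role. Above it, $\nu^2(k,\infty)\asymp(k^2\eta)^{1/3}$. Hence, when $L=o(n)$, a fixed amount of energy spread over $k$ coefficients at arbitrary levels can be screened up to $k\asymp n^{5/4}L^{-1/4}$, and no further.

The term $w$ reflects the unknown design. If $G_j$ is known, the usual unbiased U-statistic for $\|\boldsymbol\beta_j^J\|^2$ has variance $O(\|\boldsymbol\beta_j^J\|^2/n+2^J/n^2)$. At fixed error probabilities, energy of order $2^{J/2}/n$ then suffices for every $J$. This is far below the bound of Proposition 3 when $n\ll2^J\ll n^2$.

## 4. Application on Spatially Inhomogeneous Links

Fix $\alpha>0$, $0<q\le2$ and $B>0$, and put $\sigma=\alpha+1/2-1/q$. Let $\mathcal B$ be the Besov class of centered functions with $|h|\le1$ and
$$\Big(\sum_a|\beta_{la}|^q\Big)^{1/q}\le B2^{-l\sigma}\quad\text{for all }l.$$
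For $\sigma\neq0$, define

$$\rho^2=\begin{cases}(L/n^5)^{\alpha q/(2\alpha q+4)},&L<n^{1-2\alpha q},\\[1mm] (L/n)\,(n/L^{2\alpha+1})^{1/(4\alpha+2-2/q)},&L\ge n^{1-2\alpha q},\ \sigma>0,\\[1mm] \{n^{-1}\log(e+Ln^{2\alpha q-1})\}^{\alpha q},&L\ge n^{1-2\alpha q},\ \sigma<0.\end{cases}\tag{4}$$

**Proposition 4.** Assume A2 with $\theta=2$, and let $\sigma\ne0$. The constants below may also depend on $\alpha,q,B$.

(i) Assume A1 and $\log\log n\le L\le n$. If $h_j\in\mathcal B$ and $\|h_j\|^2\ge C(L/n+\rho^2)$ for all $j\in\mathcal M_*$, then $P(\hat{\mathcal M}\supset\mathcal M_*)\ge1-se^{-L}$.

(ii) For $L$ and $\tilde{\mathcal M}$ as in Proposition 3, some model in $\mathcal P$ has $h_j\in\mathcal B$, $\|h_j\|^2\ge c(L/n+\rho^2)$ and $P(j\in\tilde{\mathcal M})\le C(d/p)^{1/4}$.

*Proof.* See Appendix E. □

For $q=2$, the second line of (4) gives the white noise rate quoted in Section 1.1. For fixed $L$, it has the exponent of Lepski and Spokoiny (1999). Proposition 4 adds the dependence on the dimension for $q<2$ and shows where an unknown design makes these rates unattainable.

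Links with bounded total variation give a concrete example. Warping does not increase variation, so they belong to a class $\mathcal B$ with $\alpha=q=1$ under every design. They are screened once $\operatorname{var}\{f_j(X_j)\}\ge C(L/n+L^{1/4}n^{-3/4})$.

## 5. Conclusion

We have identified the order of the signal that wavelet screening needs, as a function of sample size, dimension, resolution and sparsity. One algorithm attains it with no information about the design.

The constants were chosen for the proofs, and we make no claim about numerical performance. The lower bounds use binary responses, so optimality is over the class A1 and is not asserted for narrower error models. Two cases remain open: the line $\sigma=0$ in Proposition 4, and a matching lower bound for wavelets other than Haar that lack a square-integrable derivative.

## Appendix A. Auxiliary Lemmas

Throughout the appendices $1\le L\le n$. The functions $r$ and $w$ are nondecreasing in both arguments, and change by a bounded factor when an argument is halved. Moreover, $k\delta_k^3=\min(k/n^3,\eta)$ and

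$$\min\{k,\sqrt{L\min(D,n)}\}\log2\le n\,r(k,D)\le\sqrt{L\min(D,n)}.\tag{5}$$

Put $\bar r=L/n+r$. For $D'\ge D$ we have $\bar r(k,D')\le(D'/D)^{1/2}\bar r(k,D)$.

Fix a feature and drop $j$. Extend $h$ periodically and let $H(x)=\int_0^xh$. The function $H$ is periodic and 1-Lipschitz. Write $(V_i,W_i)$, $i$ modulo $m$, for the pairs $(U,W)$ in the order produced by Step 1.

We have $E(W\mid U)=h(U)/2$. By A1 and Hoeffding's lemma, $W$ is 1-sub-Gaussian given $U$, and also given that $U$ lies in a prescribed arc. Indeed, $h(U)$, the error and the second response contribute at most $1$, $1$ and $2$ to the variance proxy of $2W$.

**Lemma 1.** Consider $N$ independent uniform points with independent marks, and an event determined by the marked points in a set of measure at most $1/2$. Its probability is at most $C$ times its probability under a marked Poisson process of rate $N$.

*Proof.* Let $v$ be the measure of the set and $K$ the number of points in it. The likelihood ratio of the two restricted processes is
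$$P\{\mathrm{Poi}(N(1-v))=N-K\}\big/P\{\mathrm{Poi}(N)=N\}.$$
It is bounded by Stirling's formula. □

For a window $(i,y)$, let $\ell$ be the length of the arc from $V_i$ to $V_y$. Define
$$\mu=\sqrt N\,\frac{H(V_y)-H(V_i)}{2\ell},\qquad \Gamma_{b,u}=\frac1{8b}\sum_{b\text{-windows}}(\mu^2-32u)_+.$$

**Lemma 2.** We have $P(T_{b,u}\le\Gamma_{b,u}/16-\tau_{b,u})\le e^{-5L}$. If $h=0$, then $P(T_{b,u}>\tau_{b,u})\le e^{-5L}$.

*Proof.* First let $Z,Z',Z''$ be independent and 1-sub-Gaussian with common mean $\mu$, and put $\xi=Z-\mu$. Integrate out $Z'$, then use the Cauchy–Schwarz inequality and $Ee^{a\xi^2}\le(1-2a)^{-1/2}$. For $|t|\le1/8$ this gives
$$Ee^{tZZ'}\le e^{t\mu^2+t^2\mu^2}Ee^{t\mu\xi+t^2\xi^2}\le\exp(t\mu^2+2t^2\mu^2+2t^2).\tag{6}$$

Let $\Pi=ZZ'I\{Z''^2\ge8u\}$. We claim that, for $0<t\le1/8$,
$$\log Ee^{-t\Pi}\le9t^2e^{-2u}-t(\mu^2-32u)_+/16.\tag{7}$$
For $u=0$ this follows from (6). For $u\ge1$, put $\pi=P(Z''^2\ge8u)$, so that $Ee^{-t\Pi}=1-\pi+\pi Ee^{-tZZ'}$. There are three cases.

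- If $\mu^2\le1$, then $\pi\le2e^{-(4u-1)/2}\le4e^{-2u}$ and $Ee^{-tZZ'}\le e^{2t^2}$, which gives (7).
- If $\mu^2>1$, then (6) gives $Ee^{-tZZ'}\le e^{-t\mu^2/2}$. This proves (7) for $1<\mu^2\le32u$.
- If $\mu^2>32u$, then also $1-\pi\le e^{-\mu^2/8}$. Jensen's inequality gives
$$Ee^{-t\Pi}\le(1-\pi+\pi e^{-\mu^2/2})^t\le(2e^{-\mu^2/8})^t\le e^{-t\mu^2/16}.$$

When $\mu=0$, the argument of the first case also gives $\log Ee^{t\Pi}\le9t^2e^{-2u}$ for all $u\ge0$.

Now group the $b$-windows by their lag and by $y$ modulo $4b$. This gives $8b$ classes, each with $m/(4b)$ disjoint windows. Because of the random shift, $(V_i)$ is uniform over cyclically ordered configurations. Given the endpoints of the windows in one class, their interior points are thus ordered independent uniform samples from the corresponding arcs. Condition also on the color counts. All the variables $Z,Z',Z''$ in the class are then independent and 1-sub-Gaussian, with the means $\mu$ defined above.

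Apply (7) within each class and average over the classes, using convexity of the exponential. We obtain
$$E\exp\{t(\Gamma_{b,u}/16-T_{b,u})\}\le e^{t^2v},\qquad v=9e^{-2u}m/(4b).$$
Likewise $Ee^{tT_{b,u}}\le e^{t^2v}$ if $h=0$. The choice $t=\min\{1/8,(5L/v)^{1/2}\}$ gives $t^2v\le5L$ and $t\tau_{b,u}\ge10L$. Markov's inequality finishes the proof. □

For $Q=Q_{la}=[a2^{-l},(a+2)2^{-l}]$, define the local energy
$$e_Q=4^l\min_c\int_Q(H-c)^2.$$
Let $E_l(k)$ be the sum of the $k$ largest of these $2^l$ values, or of all of them if $k>2^l$.

**Lemma 3.** There are absolute constants $\lambda_0$, a power of two, and $C_1$ with the following property. Suppose that $E_l(k)>C_1\bar r(k,2^l)$ for some $k$ and some $l$ with $64\le2^l\le m/\lambda_0$. Then the feature is kept with probability at least $1-e^{-L}$.

*Proof.* We may assume $k\le2^l$. Put $\lambda=m2^{-l}$, $b=8\lambda$ and $u=\lfloor\log(1+\sqrt{2^lL}/k)\rfloor\le M$. Since $z/(1+z)\le\log(1+z)$,
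$$\tau_{b,u}+uk\lesssim n\bar r(k,2^l).\tag{8}$$

Among the $k$ intervals defining $E_l(k)$, keep those in one residue class of $a$ modulo $64$, chosen so that their total energy $\mathcal E$ is at least $E_l(k)/64$. Follow each kept $Q$ by adjacent arcs $Q'$ and $Q''$ of lengths $3\cdot2^{-l}$ and $27\cdot2^{-l}$. The sets $Q\cup Q'\cup Q''$ are disjoint, with total measure at most $1/2$. Call $Q$ *good* if:

- $Q$ holds between $\lambda$ and $4\lambda$ points;
- $Q'$ holds between $\lambda/2$ and $2\lambda$ points of each color;
- $Q''$ holds at least $16\lambda$ points.

Suppose $Q$ is good. Let $y$ be the first multiple of $b$ that is at least $b$ steps after the last index in $Q$. For every $V_i\in Q$, the pair $(i,y)$ is a $b$-window containing all the points of $Q'$, and $V_y\in Q''$. Hence $N\ge\lambda/2$ and $\ell\le32\cdot2^{-l}$. It follows that
$$\Gamma_{b,u}\ge2^{-19}\sum_Q\xi_Q-2uk,\qquad \xi_Q=I\{Q\text{ good}\}\,4^l\min_c\sum_{V_i\in Q}\{H(V_i)-c\}^2.\tag{9}$$

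Under a Poisson process of rate $m$, the $\xi_Q$ are independent. For $\lambda_0$ large, $Q$ fails to be good with probability $\pi\le e^{-c\lambda}$. Given that $Q$ is good, its points are independent and uniform. Pairing $\lambda$ of them shows that $\xi_Q$ dominates a sum of $\lambda/2$ independent variables
$$\zeta=4^l\{H(V)-H(V')\}^2/2\in[0,2],\qquad E\zeta=2^{l-1}e_Q.$$
Since $Ee^{-\zeta/2}\le1-E\zeta/4$, we get
$$Ee^{-\xi_Q/2}\le\pi+(1-\pi)e^{-z},\qquad z=me_Q/16\le\lambda/4.$$
The function $-\log\{\pi+(1-\pi)e^{-z}\}$ is concave in $z$, vanishes at $0$, and is at least $c\lambda$ at $\lambda/4$ when $\lambda_0$ is large. Therefore $Ee^{-\xi_Q/2}\le e^{-c_1me_Q}$ for an absolute $c_1>0$.

By Markov's inequality and Lemma 1, $\sum\xi_Q>c_1m\mathcal E$ in the actual sample, except with probability $Ce^{-c_1m\mathcal E/2}$. For large $C_1$ this probability is at most $e^{-2L}$, and off that event (8) and (9) give $\Gamma_{b,u}\ge32\tau_{b,u}$. Now apply Lemma 2. □

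**Lemma 4.** Suppose that $m\ge64\lambda_0$ and that the hypothesis of Lemma 3 fails. Then any $k$ coefficients at a level $l$ have energy at most $C\nu^2(k,2^l)$.

*Proof.* If $2^l\delta_k\ge1$, use (3). Assume from now on that $2^l\delta_k<1$.

Consecutive intervals $Q_{ia}$ overlap in half their length. Comparing means on the overlaps shows that, for a union $I$ of a bounded number of consecutive intervals $Q$ at level $i$,
$$\min_c\int_I(H-c)^2\lesssim4^{-i}\sum_Qe_Q.\tag{10}$$
In particular, $E_i(k)\lesssim E_6(1)\lesssim L/n$ for $i<6$.

Let $2^{l_1}=m/\lambda_0\asymp n$. Each interval at a level $i>l_1$ lies in one at level $l_1$, and intervals at one level overlap at most twice. Hence $E_i(k)\le2\cdot4^{i-l_1}E_{l_1}(k)$, which is $O(4^i\eta)$ by (5). Also, $n<1/\delta_k$ forces $k\delta_k^3=\eta$. Combining these facts with the failure of the hypothesis of Lemma 3,
$$E_i(k)\lesssim\bar r(k,2^i)+4^ik\delta_k^3\qquad\text{whenever }2^i\delta_k<1.\tag{11}$$

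Integration by parts on the line gives, for any $c$,
$$\beta_{la}=-2^{l/2}\int\{H(x)-c\}\,d\psi(2^lx-a).$$
If $\theta=2$, the Cauchy–Schwarz inequality and (10) bound the energy of $k$ coefficients by $CE_l(k)$. The claim then follows from (11).

If $\theta=1$, the same identity bounds that energy by $C2^lO^2$, where $O^2$ is the sum of the $k$ largest squared oscillations of $H$ on the intervals $Q_{la}$. In each of these intervals, choose a point where $H$ is farthest from its mean. Halve the interval repeatedly around that point, until the first level $l_2$ with $2^{l_2}\delta_k\ge1$. Passing from an interval $Q$ at level $i$ to one of its halves changes the mean of $H$ by at most $(2^{-i}e_Q)^{1/2}$. On the last interval, $H$ oscillates by at most $2\delta_k$. Each interval occurs in at most two chains, so Minkowski's inequality and (11) give
$$O\lesssim\sum_{i=l}^{l_2-1}\{2^{-i}E_i(k)\}^{1/2}+\sqrt k\,\delta_k\lesssim\{2^{-l}\bar r(k,2^l)\}^{1/2}+\sqrt k\,\delta_k.$$
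Thus $2^lO^2\lesssim\nu^2(k,2^l)$. □

Summing Lemma 4 over levels would charge $L/n$ at each level. The score $T_0$ avoids this loss.

**Lemma 5.** Put $\Lambda_l=\log(e+2^l/L)$. There is a constant $C_2$ such that, if a finite index set $S$ satisfies
$$n\sum_S\beta_{la}^2\ge C_2\Big(L+\sum_S\Lambda_l\Big),$$
then $P(T_0>5\sqrt L)\ge1-e^{-L}$.

*Proof.* Remove from $S$ the indices with $n\beta_{la}^2<C_2\Lambda_l$. The hypothesis remains true. Let $F=\sum_S\beta_{la}\psi_{la}$ and $\mathcal E=\|F\|^2$, and let $v$ be $F$ clipped to $[-1,1]$. Since $|F-v|\le F^2/4$, we have $\int hv\ge3\mathcal E/4$ and $\|v\|^2\le\mathcal E$. Write $v_i=v(V_i)$. Bernstein's inequality shows that, except with probability $2e^{-cm\mathcal E}$,
$$\sum_iv_iW_i\ge m\mathcal E/4,\qquad\sum_iv_i^2\le2m\mathcal E.\tag{12}$$

Let $\hat v$ be the Haar transform of $(v_i)$. Let $\Sigma$ be the sum of its absolute detail coefficients, each multiplied by the threshold of its level. On (12), Parseval's identity gives
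$$m\mathcal E/4\le\sqrt{2m\mathcal E}\,(T_0+t_0)+\Sigma.\tag{13}$$

To bound $\Sigma$, let $N_{la}$ be the number of points in the support of $\psi_{la}$. Put $\lambda_l=m2^{-l}$ and $\bar N_{la}=\max(N_{la},\lambda_l)$. Clipping is a contraction, and $\psi_{la}$ has supremum and variation $O(2^{l/2})$. Hence the detail coefficients of $\hat v$ with block length $b$ have absolute sum at most
$$b^{-1/2}\sum_i|v_{i+b/2}-v_i|\lesssim\sum_S|\beta_{la}|\,2^{l/2}b^{-1/2}\min(b,\bar N_{la}).$$
For each $(l,a)$, the squared threshold at block length $b$ is at most $8\{\Lambda_l+\log_+(\bar N_{la}/b)\}$. Summing over dyadic $b$ and using the Cauchy–Schwarz inequality,
$$\Sigma\lesssim\sum_S|\beta_{la}|(2^l\bar N_{la}\Lambda_l)^{1/2}\le\sqrt{m\mathcal E}\,\Big\{\sum_S\Lambda_l(1+N_{la}/\lambda_l)\Big\}^{1/2}.$$

Now $\sum_S\Lambda_lN_{la}/\lambda_l=\sum_i\Phi(V_i)$, where $\Phi=\sum_S(\Lambda_l/\lambda_l)I_{\operatorname{supp}\psi_{la}}$. By (3) and the initial removal, $\Lambda_l/\lambda_l\lesssim1/C_2$ on $S$. This ratio at least doubles with $l$, and the supports at one level have bounded overlap. So $0\le\Phi\le1$ for large $C_2$, while $m\int\Phi\lesssim\sum_S\Lambda_l$. Chernoff's bound gives $\sum_i\Phi(V_i)\le2m\int\Phi+2L$, except with probability $e^{-2L}$.

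On these events, $T_0\le5\sqrt L$ and (13) would imply $m\mathcal E\lesssim L+\sum_S\Lambda_l$. For large $C_2$ this contradicts the hypothesis, and the exceptional probability $2e^{-cm\mathcal E}+e^{-2L}$ is at most $e^{-L}$. □

## Appendix B. Proof of Proposition 1

*Proof.* If $m<64\lambda_0$, then $n$ is bounded and neither (a) nor (b) can hold for large $C$. Assume $m\ge64\lambda_0$. By the union bound, it suffices to show that (a) and (b) both fail when the hypotheses of Lemmas 3 and 5 both fail.

Take a finite set $S$ and divide its levels into three groups.

- If $k_l\ge L$, then $r(k_l,2^l)\ge(L/n)\log2$. Lemma 4 bounds the energy at level $l$ by $C(r+w)(k_l,2^l)$.
- By (3), the levels with $k_l<L$ and $2^l>n$ have total energy $O(L/n)$.
- If $1\le k_l<L$ and $2^l\le n$, then $\sqrt{2^lL}/k_l\ge\max(1,\sqrt{2^l/L})$, so $k_l\Lambda_l\lesssim n\,r(k_l,2^l)$. Since the hypothesis of Lemma 5 fails, these levels have total energy at most $C\{L/n+\sum_lr(k_l,2^l)\}$.

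Therefore
$$\sum_S\beta_{la}^2\lesssim\frac Ln+\sum_l(r+w)(k_l,2^l),\tag{14}$$
and (b) fails for large $C$.

For (a), put $D=2^J$ and let $S$ have at most $k$ elements, all at levels $l\le J$. Levels with $2^l\delta_k>1$ occur only if $D\delta_k>1$. By (3), they contribute $O(k\delta_k)=O(w(k,D))$. Apply (14) to the remaining levels.

Concavity of the logarithm gives
$$\sum_{2^l\le\min(D,n)}r(k_l,2^l)\le\frac kn\log\Big(1+\frac{4\sqrt{L\min(D,n)}}k\Big)\le4r(k,D).$$
For $n<2^l\le1/\delta_k$, we have $r(k_l,2^l)\le n^2\eta\le k\delta_k(2^l\delta_k)^2$. Finally, $w(k_l,2^l)\le k\delta_k(2^l\delta_k)^\theta$. The last two bounds sum geometrically to $O(w(k,D))$. Thus $\sum_S\beta_{la}^2\lesssim\nu^2(k,D)$, and (a) fails for large $C$. □

## Appendix C. Proof of Proposition 2

*Proof.* Let $h=0$. Given $(V_i)$, the $W_i$ are independent, centered and 1-sub-Gaussian. For a set $S$ of Haar indices and an independent standard normal vector $\mathbf g$,
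$$Ee^{\|\hat W_S\|^2/4}=Ee^{\langle\mathbf g,\hat W_S\rangle/\sqrt2}\le Ee^{\|\mathbf g\|^2/4}=2^{|S|/2}.$$
Since $T_0^2\le\max_S\sum_S(\hat W_{la}^2-t_l^2)$, summing over $S$ gives
$$Ee^{T_0^2/4}\le\prod_{l,a}\big(1+\sqrt2e^{-t_l^2/4}\big)\le\exp\Big[\sqrt2\Big\{1+\sum_l\frac{2^l}{(1+2^l/L)^2}\Big\}\Big]\le e^{3\sqrt2L}.$$
Hence $P(T_0>5\sqrt L)\le e^{-2L}$. There are at most $M^2\le e^{3L}$ pairs $(b,u)$. By Lemma 2, the feature is kept with probability at most $2e^{-2L}\le e^{-L}$. Summing over $j\notin\mathcal M_*$ gives the size bound. □

## Appendix D. Proof of Proposition 3

Draw $h$ from a prior supported on finitely many nonzero centered functions bounded by one. Draw $n$ independent pairs $(U_i,Y_i)$, with $U_i$ uniform, $Y_i\in\{-1,1\}$ and $E(Y_i\mid U_i)=h(U_i)$. Let $\bar P$ be the law of the responses sorted by $U$. Call the prior *hidden* if
$$2^n\sum_{\mathbf y}\bar P(\mathbf y)^2\le C_3e^{L/4},$$
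where $C_3\ge1$ is the absolute constant produced in Lemma 7.

**Lemma 6.** For a hidden prior and a rule as in Proposition 3, some model in $\mathcal P$ has $h_j$ in the support of the prior and $P(j\in\tilde{\mathcal M})\le Ce^{-L/4}$.

*Proof.* Let $A_j=\{j\in\tilde{\mathcal M},\,|\tilde{\mathcal M}|\le de^{L/4}\}$. By Markov's inequality it suffices to bound $P(A_j)$.

Fix disjoint intervals $K_1<K_2<\cdots$ in $[0,1]$. Take a set $B\subset\mathbb N$ of size $np$, rank vectors $\mathbf R=(R_{ij})$ for the $p$ features, and $\mathbf y\in\{-1,1\}^n$. Independently draw $X_{ij}$ uniformly from the interval whose label is the $\{(j-1)n+R_{ij}\}$th smallest element of $B$. Let $F_B(j,\mathbf R,\mathbf y)$ be the probability of $A_j$ for these data.

Rounding the finitely many values of $F_B$ colors the sets $B$ with finitely many colors. Ramsey's theorem states that any finite coloring of the subsets of $\mathbb N$ of a fixed size is constant on the subsets of some infinite set. So there are an infinite set $\mathbb A$ and a function $F=F_{B_0}$ with $|F_B-F|\le e^{-L/4}$ for all $B\subset\mathbb A$ of size $np$.

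Let $E_0$ be expectation under independent uniform ranks and signs. Since $\sum_jF(j,\cdot)\le de^{L/4}$, some $j$ has $E_0F(j,\cdot)\le e^{-3L/4}$. Let feature $j$ carry the prior, with the other features independent of it and of $Y$. The likelihood ratio of $(\mathbf R,\mathbf Y)$ is $2^n\bar P$, evaluated at the responses sorted by feature $j$. The Cauchy–Schwarz inequality gives
$$EF(j,\mathbf R,\mathbf Y)\le\sqrt{C_3}\,e^{-L/4}.$$

It remains to choose the design. Divide $[0,1]$ into $N$ equal cells. Obtain $X_{j'}$ from $U_{j'}$ by mapping the $i$th cell, affinely and increasingly, onto the interval labeled by the $\{(j'-1)N+i\}$th element of $\mathbb A$. Then $G_{j'}(X_{j'})=U_{j'}$, so $h_j=h$.

Replacing $h$ by its cell averages changes the law of the data by $o(1)$ in total variation as $N\to\infty$. After this replacement, the positions within cells are independent of the cells and the responses. With probability $1-o(1)$, no two observations of a feature share a cell. The conditional probability of $A_j$, given the cells and responses, is then $F_B(j,\mathbf R,\mathbf Y)$ for some $B\subset\mathbb A$. For large $N$, the prior average of $P(A_j)$ is thus at most $(\sqrt{C_3}+2)e^{-L/4}$. Some $h$ in the support satisfies the same bound. □

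The next lemma measures the information lost by observing only ranks.

**Lemma 7.** Let $g$ be supported in $[0,1]$, with $|g|\le1$, $\int g=0$ and $\|g\|>0$. Let $2\delta\le\Delta\le1/4$, $0<n\delta\le1/4$, $x_0\in[-\delta,0]$ and $0<\omega\le1$. With independent uniform signs $\sigma_i$, put
$$h(x)=\omega\sum_{1\le i\le1/(4\Delta)}\sigma_i\,g\Big(\frac{x-x_0-i\Delta}\delta\Big).$$
This prior is hidden if $z=\omega^2\delta^3/(\Delta\eta)$ is below an absolute constant.

*Proof.* Call the intervals $x_0+i\Delta+[0,\delta]$ *slots*. They lie in $[0,1/2]$. Put $\lambda=n\delta$. Parseval's identity on $\{-1,1\}^n$ gives
$$2^n\sum_{\mathbf y}\bar P(\mathbf y)^2=\sum_{A\subset\{1,\dots,n\}}m_A^2,\qquad m_A=E\prod_{i\in A}h(U_{(i)}).$$

Condition on the numbers of points in the slots and in the gaps around them. The product vanishes if an index of $A$ falls in a gap, and otherwise its expectation factors over the slots. A slot meeting $A$ contributes zero if it holds an odd number of indices of $A$. It also contributes zero if it holds exactly two points, both in $A$, because $\int g=0$. In all other cases it contributes at most $\omega^2$ in absolute value.

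Form a *cover* of $A$ as follows. Cut $A$ into consecutive groups of at least two elements, and replace each group by the smallest integer interval containing it. If that interval has only two elements, add its left or right neighbor. Keep the result if it is a family $\mathbf I=(I_1<\dots<I_t)$ of disjoint intervals in $\{1,\dots,n\}$.

Let $P(\mathbf I)$ be the probability that the order statistics indexed by each $I_i$ share a slot, with different slots for different $i$. By the preceding paragraphs,
$$|m_A|\le\sum_{\mathbf I\text{ covers }A}\omega^{2t}P(\mathbf I).$$
A set $A$ has at most $4^{|A|}$ covers, and a family covers only subsets of its union. The Cauchy–Schwarz inequality therefore gives
$$\sum_Am_A^2\le\sum_{\mathbf I}8^{|I_1|+\dots+|I_t|}\,\omega^{4t}P(\mathbf I)^2,\qquad|I_i|\ge3.\tag{15}$$

Let $d_i=\min I_i-\max I_{i-1}$, with $\max I_0=0$. Let $\gamma_v$ be the gamma density with shape $v$ and rate $n$, and put
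$$\mathcal S=\bigcup_{i\ge1}[i\Delta-\delta,i\Delta+\delta],\qquad p_v=\int_{\mathcal S}\gamma_v.$$
On the event defining $P(\mathbf I)$, each spacing inside an $I_i$ is at most $\delta$, and the sum of the $d_i$ spacings before $I_i$ lies in $\mathcal S$. Poisson spacings are independent, so Lemma 1 gives
$$P(\mathbf I)\le C\prod_ip_{d_i}\lambda^{|I_i|-1}.$$

Set $\kappa=L/(4n)$. Since $\sum d_i\le n$, we may insert the factor $e^{L/4}e^{-\kappa\sum d_i}\ge1$ in (15). The sum is then at most $C^2e^{L/4}\sum_{t\ge0}K^t$, where
$$K=\omega^4\sum_{\ell\ge3}8^\ell\lambda^{2\ell-2}\sum_{v\ge1}e^{-\kappa v}p_v^2\lesssim\omega^4\lambda^4\sum_{v\ge1}e^{-\kappa v}p_v^2.$$

The density $\gamma_v$ is unimodal with maximum $O(n/\sqrt v)$, so $p_v\lesssim\delta/\Delta+\lambda/\sqrt v$. Also $\gamma_v(x)=nP(N=v-1)$ for $N\sim\mathrm{Poi}(nx)$. Here $Ee^{-2\kappa N}\le e^{-Lx/4}$ and $E(N+1)^{-1}\le(nx)^{-1}$. Bound one factor $p_v$ as above, write the other as an integral, and apply the Cauchy–Schwarz inequality. This yields
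$$\sum_ve^{-\kappa v}p_v^2\lesssim\int_{\mathcal S}\Psi,\qquad\Psi(x)=ne^{-Lx/8}\Big(\frac\delta\Delta+\frac\lambda{\sqrt{nx}}\Big).$$
As $\Psi$ is decreasing and $\delta\le\Delta/2$,
$$\int_{\mathcal S}\Psi\le2\delta\sum_{i\ge1}\Psi(i\Delta/2)\le\frac{4\delta}\Delta\int_0^\infty\Psi\lesssim\frac{\delta^2n}{\Delta^2L}+\frac{\delta\lambda}\Delta\sqrt{\frac nL}.$$
Hence $K\lesssim z^2+z$. For small $z$ we have $K\le1/2$, which proves the lemma with $C_3=2C^2$. □

**Lemma 8.** Let $D=2^l$ and $1\le k\le D$. There is a hidden prior on combinations of at most $k$ wavelets of level $l$, all with $\|h\|^2=t$, in each of these cases:

(i) $0<t\le c\min\{\bar r(k,D),k/D\}$;

(ii) $D\ge4Rn$, $k\ge16R$ and $0<t\le c\min\{D^2\eta,k/D\}$.

*Proof.* (i) Form $k$ disjoint groups of $G=\lfloor D/k\rfloor$ wavelets. Choose one uniformly from each group, and give it the coefficient $\pm\sqrt{t/k}$ with a random sign. Then $|h|\le1$ for small $c$. Let $h'$ be an independent copy and put $x=nt/k$. Even if the $U_i$ are observed, the second moment of the likelihood ratio is
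$$E\Big(1+\int hh'\Big)^n\le Ee^{n\int hh'}=\Big(1+\frac{\cosh x-1}G\Big)^k.$$
If $nt\le2cL$, this is at most $e^{2cL}$. Otherwise $x\le2c\log(1+\sqrt{DL}/k)$, so $\cosh x-1\le2c^2DL/k^2$, and the bound is $e^{4c^2L}$. Passing to the sorted responses cannot increase the second moment.

(ii) Apply Lemma 7 with $g(x)=\psi(Rx)/\sup|\psi|$, $\delta=R/D$, $x_0=0$, and $\Delta$ the power of two in $[2R/k,4R/k)$. Since $\Delta D$ is an integer, $h$ is a combination of at most $k$ wavelets of level $l$. Its energy is of order $\omega^2k/D$, so we can choose $\omega\le1$ to make it equal to $t$. Then $z\asymp t/(D^2\eta)$ is small. □

*Proof of Proposition 3.* If $J=\infty$, replace it by a finite $J$ with $2^J\ge\max(k,1/\delta_k)$, which leaves $\nu$ unchanged. Put $D=2^J$. At the cost of a constant, we may assume $k\le D$. We may also assume $k\delta_k\le1$. Otherwise decrease $k$ to $\lfloor\eta^{-1/2}\rfloor$, for which $k\delta_k\le1$ and $w(k,D)\ge1/8$.

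By Lemma 6, it suffices to find, for each term of (2), a hidden prior under which $\|\boldsymbol\beta^J\|_{(k)}^2$ is at least a constant times that term.

*The term $L/n$.* Use Lemma 8(i) with one wavelet at level zero.

*The term $r$.* Let $D_1$ be the largest power of two not exceeding $\min(D,n)$. If $D_1\le L$, then $r\lesssim L/n$ by (5). Otherwise put
$$k_1=\min(k,\lfloor\sqrt{LD_1}\rfloor),\qquad x=\log(1+\sqrt{LD_1}/k_1)\ge\log2.$$
Then $r(k,D)\asymp k_1x/n$ and $k_1\le D_1/\max(1,x)$. Let $D_2$ be the largest power of two not exceeding $D_1/\max(1,x)$, and let $k_2=\min(k_1,D_2)\ge k_1/2$. We have $k_2/D_2\ge k_1x/(2n)$ and
$$r(k_2,D_2)\ge\frac{k_1}{2n}\log\Big(1+\frac{e^x-1}{\sqrt{2\max(1,x)}}\Big)\gtrsim\frac{k_1x}n.$$
Lemma 8(i) applies with $(k_2,D_2)$.

*The term $w$.* If $k\le64R\sqrt{nL}$, then $w\le(k/n)\min(1,D/n)\lesssim r$ by (5). Otherwise $k\delta_k^3=\eta$ and $n\delta_k\le1/4$. Let $D'$ be the largest power of two not exceeding $\min(D,1/\delta_k)$. Then $k<2D'$ and $w\asymp k\delta_k(D'\delta_k)^\theta$.

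Suppose $\theta=2$, so that $w\asymp D'^2\eta\le k/D'$. If $D'<4Rn$, then $w\lesssim r$ by (5). If $D'\ge4Rn$, use Lemma 8(ii) with $\min(k,D')$ and $D'$.

For the Haar basis, apply Lemma 7 with $g=\psi$, $\delta=\delta_k$, $x_0=-\delta/2$, and $\Delta$ the power of two in $[4/k,8/k)$. Here $z\le\omega^2$, so a small constant $\omega$ gives a hidden prior. The Haar wavelet supported on $[i\Delta,i\Delta+1/D']$ is constant on the right half of slot $i$ and meets no other part of any slot. Its coefficient has absolute value $\omega\sqrt{D'}\delta/2$. There are between $k/32$ and $k/16$ such coefficients, so their energy is of order $kD'\delta_k^2\asymp w$. □

## Appendix E. Proof of Proposition 4

*Proof.* Define $(k_*,D_*)$ according to the three lines of (4).

1. $D_*=\eta^{-1/(\alpha q+2)}>n$ and $k_*=D_*^{1-\alpha q}$. Then $\rho^2=D_*^2\eta=k_*/D_*$.
2. $D_*=(nL^{-1/q})^{1/(2\alpha+1-1/q)}\le n$ and $k_*=\sqrt{LD_*}$. Then $\rho^2=k_*/n$.
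3. $D_*=n/\ell$ and $k_*=D_*^{1-\alpha q}$, where $\ell=\log(e+Ln^{2\alpha q-1})$. Then $\rho^2=k_*/D_*$ and $\log(1+\sqrt{LD_*}/k_*)\asymp\ell$.

In each case,
$$\rho^2=k_*^{1-2/q}D_*^{-2\sigma}.\tag{16}$$

(i) For real $k>0$, removing the $\lfloor k\rfloor$ largest coefficients at level $l$ leaves energy at most $B^2k^{1-2/q}2^{-2l\sigma}$. Indeed, each remaining coefficient is at most $Bk^{-1/q}2^{-l\sigma}$ in absolute value. By (3), the whole level also has energy $O(2^{-l\alpha q})$.

We build a set $S$ level by level, and call $(r+w)(k_l,2^l)$ the cost of level $l$.

- In cases 1 and 2, take all coefficients with $2^l\le D_*$. The costs are at most $\sqrt{2^lL}/n+4^l\eta$ and sum to $O(\rho^2)$.
- In cases 1 and 3, take none with $2^l>D_*$. The omitted energy is $O(D_*^{-\alpha q})=O(\rho^2)$.
- The remaining levels are $2^l=zD_*$ with $z>1$ in case 2, and $2^l=D_*/z$ with $z\ge1$ in case 3. Take the $\min(2^l,\lfloor k_*z^{-\gamma}\rfloor)$ largest coefficients, where $\gamma=|\sigma|q/2$. Since $w(k,\cdot)\le k/n$, the cost is $O\{\rho^2z^{-\gamma}(1+\log z)\}$. By (16), the omitted energy is $O(\rho^2z^{-|\sigma|})$. Both bounds are summable over the levels.

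The set $S$ is finite, its total cost is $O(\rho^2)$, and it carries energy at least $\|h_j\|^2-O(\rho^2)$. Proposition 1(b) therefore applies for large $C$.

(ii) Lemma 8(i) at level zero gives a hidden prior in $\mathcal B$ with energy $cL/n$. We may thus assume $\rho^2\ge L/n$, and then $1\le k_*\le D_*$ in all three cases. Let $D$ be the power of two in $[16RD_*,32RD_*)$, and let $k=\lceil16Rk_*\rceil\le D$. Use Lemma 8(ii) in case 1 and Lemma 8(i) in the other two. This gives a hidden prior with energy $t=c\rho^2$, for any sufficiently small $c$. By Hölder's inequality and (16), its coefficients satisfy
$$\Big(\sum_a|\beta_{la}|^q\Big)^{2/q}\le k^{2/q-1}t\le B^2D^{-2\sigma}$$
when $c$ is small. The prior is therefore supported in $\mathcal B$, and Lemma 6 completes the proof. □
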